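\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\STR}{STRIPS$_1^1$}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\Box$\medskip}

\title{Shortest STRIPS$_1^1$ Plans Have Length $O(1.96^n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper continues the study by Edelkamp, Fink, Gregor, Jonsson and Nebel of
propositional STRIPS with one precondition and one effect per action. They bounded
the length of shortest plans by $3\cdot 2^{n-2}$ for so-called good instances with
$n\ge 16$ variables. We prove the bound $O(1.96^n)$ for every solvable instance,
good or not. Shortest plans therefore visit an exponentially small fraction of the
states. For actions whose precondition and effect concern different variables, we
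also obtain polynomial bounds in three cases: the number of good variables is
bounded, the number of actions exceeds the number of distinct effects by a bounded
amount, or every action has an inverse with the same precondition. Whether all
solvable instances have plans of polynomial length remains open.
\end{abstract}

\section*{Introduction}

STRIPS (Fikes and Nilsson 1971) describes actions by their preconditions and
effects. Bylander (1994) proved that plan existence in its propositional form is
PSPACE-complete, and classified the fragments that arise when the numbers of
preconditions and effects are limited. Two preconditions and one effect already
give PSPACE-completeness (Jonsson, Jonsson, and L\"o\"ow 2014). The fragment
\STR{}, with one of each, is NP-hard by Bylander's results, but its exact
complexity is unknown. It would be NP-complete if every solvable instance had a
plan of polynomial length. This is the \emph{small solution hypothesis}.

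The known upper bounds are far from that hypothesis. A shortest plan on $n$
variables trivially has fewer than $2^n$ steps. Edelkamp et al.\ (2026) lowered
this to $3\cdot2^{n-2}$ for $n\ge16$, provided that every variable is
\emph{good}, that is, can be switched both ways under compatible preconditions.
We know of no earlier bound that saves more than a constant factor on all
instances, or on all good ones.

We lower the base of the exponential and remove the assumption: every solvable
\STR{} instance has a plan of length $O(1.96^n)$ (Theorem~\ref{thm:main}). The
improvement is asymptotic, and we claim none for small $n$.

The proof rests on an exclusion property of shortest plans
(Lemma~\ref{lem:excl}). Apart from $4n$ exceptional steps, whenever the next or
the most recent use of a variable is a change of its value, no action can supply
that value except the one that the plan itself uses. We derive the property by
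moving subcubes of states backwards and forwards through the plan. It makes many
bits of a state predictable from the others, and a coding argument turns this
into the bound.

The same tools give much smaller bounds for restricted instances. Assume that the
precondition and the effect of each action concern different variables. With
$\kappa$ good variables, shortest plans have polynomial length for fixed $\kappa$
and length $2^{o(n)}$ for $\kappa=o(n)$ (Theorem~\ref{thm:few}). With $\mu$ more
actions than distinct effects, they have length $n^{O(\mu+1)}$
(Theorem~\ref{thm:surplus}). If every action has an inverse with the same
precondition, they have length $O(n)$ (Theorem~\ref{thm:rev}). We do not settle
the small solution hypothesis in general.

\section*{\STR}

An instance $\mathbf p=\langle V,A,s_I,s_G\rangle$ consists of $n\ge2$
propositional variables, a set of actions, an initial state and a goal state. A
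\emph{literal} is a variable or its negation, and $\bar l$ is the complement of
the literal $l$. A set of literals is \emph{consistent} if it contains no
complementary pair. A \emph{state} is a consistent set of $n$ literals.

We write $p\to l$ for the action with precondition $p$ and effect $l$, and say
that $p$ \emph{achieves} $l$ if this action is in $A$. It applies to any state
$s$ containing $p$ and yields $(s\setminus\{\bar l\})\cup\{l\}$. A \emph{plan} is
an applicable sequence of actions that leads from $s_I$ to $s_G$. Our bounds also
cover partial goals, since a shortest plan for a partial goal is a shortest plan
for the state in which it ends.

We always assume that $p$ and $l$ belong to different variables. An action
$l\to l$ can be dropped. An action $\bar l\to l$, or one without a precondition,
can be replaced by $u\to l$ and $\bar u\to l$ for another variable $u$. Distances
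between states do not change, so Theorem~\ref{thm:main} loses no generality. The
hypotheses of Theorems~\ref{thm:few}--\ref{thm:rev} refer to the instance after
this replacement.

\begin{definition}
A variable $v$ is \emph{good} if $A$ contains actions $p\to v$ and $q\to\bar v$
with $q\ne\bar p$. It \emph{copies} a variable $u$ if $A$ contains $p\to v$ and
$\bar p\to\bar v$ for a literal $p$ of $u$.
\end{definition}

If both literals of $v$ are achieved and $v$ is not good, then $v$ copies some
variable and is affected by no actions other than those two.

\section*{Precursor Work on \STR}

Edelkamp and Jonsson (2024) constructed instances with shortest plans of
quadratic length, among them a family $\mathcal P_n$, and conjectured that
exponential lengths do not occur. Edelkamp et al.\ (2026) used a SAT solver to
determine the maximum lengths $29$ and $39$ for $n=5$ and $n=6$. Their bound for
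good instances counts the states that a shortest plan must avoid because they lie
across bidirectional edges of the hypercube. They also introduced the literal
graph and traced each goal literal back through the plan. The backward half of
our argument is a form of this tracing.

Other work on actions with one effect restricts the causal graph (Brafman and
Domshlak 2003; Katz and Domshlak 2008); our results allow causal cycles. When
several preconditions are permitted, shortest plans can be exponentially long
even if each literal is the effect of only one action (B\"ackstr\"om and Nebel
1995).

We borrow several standard ideas. Regression of subgoals is classical, and Suda
(2013) relates it to progression by a transformation of instances, which we do
not need. Relaxing a plan to a partial order is known as deordering
(B\"ackstr\"om 1998). Lemmas~\ref{lem:weight} and~\ref{lem:code} adapt the
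satisfiability coding lemma of Paturi, Pudl\'ak, and Zane (1999). The comparison
of firing counts in Theorem~\ref{thm:surplus} follows the theory of marked graphs
(Commoner et al.\ 1971). All proofs below are self-contained.

\section*{Hypercubes}

Fix a solvable instance and a shortest plan of length $N$. A consistent set of
literals describes a subcube of the hypercube of states. Call the set
\emph{$r$-reachable} if \emph{every} state containing it can be reached from
$s_I$ with at most $r$ actions. Call it \emph{$r$-solvable} if $s_G$ can be
reached with at most $r$ actions from every state containing it. Both properties
pass to consistent supersets.

\begin{lemma}\label{lem:cube}
Let $H$ be $r$-reachable, let $X$ be $r'$-solvable, and let $p$ achieve $l$.
\begin{enumerate}
\item[(a)] If $\bar l\in H$ and $\bar p\notin H$, then
$(H\setminus\{\bar l\})\cup\{p\}$ is $(r+1)$-reachable.
\item[(b)] If $l\in X$ and $\bar p\notin X$, then
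$(X\setminus\{l\})\cup\{p\}$ is $(r'+1)$-solvable.
\item[(c)] If $H\cup X$ is consistent, then $N\le r+r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let a state $s$ contain the new set. If $\bar l\in s$, then
$H\subseteq s$. Otherwise, replacing $l$ by $\bar l$ in $s$ gives a state that
contains $H$ and $p$, and $p\to l$ leads from it to $s$. For (b), the action
$p\to l$ leads from any state containing the new set to a state containing $X$.
For (c), pass through a state containing $H\cup X$.
\end{proof}

Suppose that $p\to l$ leads from $s$ to $s'\ne s$. To \emph{progress}
$H\subseteq s$ through this step, apply (a) if $\bar l\in H$, and otherwise leave
$H$ unchanged. The result is a subset of $s'$. To \emph{regress} $X\subseteq s'$,
apply (b) if $l\in X$, and otherwise leave $X$ unchanged. The result is a subset
of $s$. The step is \emph{charged} if (a) or (b) is applied. Only charged steps
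increase the bound $r$ or $r'$.

\section*{The Order of Steps}

A \emph{step} is an occurrence of an action in the fixed plan. It \emph{reads}
the variable of its precondition and \emph{writes} the variable of its effect.
Every write changes a value, since the plan is shortest. The \emph{line} of a
variable is the sequence of steps that read or write it, so each step lies on two
lines. No line has two consecutive writes, as both could be deleted.

Let $\le$ be the partial order on steps generated by the lines. Every linear
extension of it is again a shortest plan. An \emph{ideal} is a downward closed
set $J$ of steps. Executing it in any compatible order leads to the same state
$s[J]$. We call the literals of $s[J]$ \emph{true} at $J$.

An ideal determines a position on every line. The \emph{last} step of $v$ is the
final step of its line inside $J$, and the \emph{next} step of $v$ is the first
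one outside $J$. These steps, if they exist, are \emph{adjacent at $v$}. A step
is \emph{active} if it is last on both of its lines or next on both. Equivalently,
removing it from $J$ or adding it to $J$ gives another ideal. Put
\begin{align*}
H_J&=\{l\in s[J] : \text{the last step of $l$'s variable is a read or does not exist}\},\\
X_J&=\{l\in s[J] : \text{the next step of $l$'s variable is a read or does not exist}\}.
\end{align*}
Since writes are never consecutive, $H_J\cup X_J=s[J]$.

\begin{lemma}\label{lem:HX}
Let $J$ and $K=J\cup\{g\}$ be distinct ideals. Progression through $g$ takes
subsets of $H_J$ to subsets of $H_K$, and regression takes subsets of $X_K$ to
subsets of $X_J$. For every ideal $J$, the set $H_J$ is $|J|$-reachable and $X_J$
is $(N-|J|)$-solvable.
\end{lemma}

\begin{proof}
After either operation the set contains no literal of the variable that $g$
writes. The only literal that can be added is $\pre(g)$, which lies in $H_K$ and
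in $X_J$. The positions on all other lines are unchanged. The last claim follows
by induction, since $H_\emptyset=s_I$ and $X_J=s_G$ for the ideal $J$ of all steps.
\end{proof}

\begin{definition}
A step is \emph{regular} if it lies directly between two writes on the line of
the variable it reads, and directly between two reads on the line of the variable
it writes.
\end{definition}

\begin{lemma}\label{lem:irr}
At most $4n$ steps are irregular.
\end{lemma}

\begin{proof}
A line with $w$ writes and $d$ pairs of consecutive reads has at least $w-1+d$
reads. There are $N$ reads and $N$ writes in total, so all lines together have at
most $n$ such pairs. An irregular step belongs to one of these pairs or is one of
the at most $2n$ ends of lines.
\end{proof}

\begin{lemma}[Exclusion]\label{lem:excl}
Let $J$ be an ideal, and let $g$ be a regular step that writes $v$ and is
adjacent at $v$. If a true literal $p$ achieves $\eff(g)$, then $g$ is active and
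$\pre(g)=p$.
\end{lemma}

\begin{proof}
Let $l=\eff(g)$, and let $x$ be the variable that $g$ reads. We first prove two
claims for an arbitrary ideal $K$.

\emph{(i) If $g$ is the last step of $v$ at $K$, then $p\notin X_K$.}
Suppose $p\in X_K$. Regularity gives $l\in X_K$, so $X_K\setminus\{l\}$ is
$(N-|K|+1)$-solvable by Lemmas~\ref{lem:cube} and~\ref{lem:HX}. Regress this set
through a linear extension of $K$. No step of $K$ after $g$ involves $v$, so $g$
is not charged. Directly after $g$, the next step of $x$ is a write. By
Lemma~\ref{lem:HX}, the set contains no literal of $x$ at that point. As $g$ adds
none, the write preceding $g$ on the line of $x$ is not charged either. We end
with an $(N-1)$-solvable subset of $s_I$, a contradiction.

\emph{(ii) If $g$ is the next step of $v$ at $K$, then $p\notin H_K$.}
Suppose $p\in H_K$. Regularity gives $\bar l\in H_K$, so
$H_K\setminus\{\bar l\}$ is $(|K|+1)$-reachable. Progress this set through the
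remaining steps. Again $g$ is not charged. Directly before $g$, the last step of
$x$ is a write, so the set contains no literal of $x$. Hence the write following
$g$ on the line of $x$ is not charged either. We end with an $(N-1)$-reachable
subset of $s_G$, a contradiction.

Let $u$ be the variable of $p$. Suppose that $g$ is the last step of $v$ at $J$.
By (i), $p\in H_J$. Let $h$ be the last step of $u$, which is a read if it
exists. If $h$ does not exist or $h\not\ge g$, remove from $J$ all steps $\ge g$.
This leaves the position of $u$ unchanged and contradicts (ii). If $h>g$, remove
all steps $\ge h$. Then $g$ is still last at $v$ and $h$ is next at $u$, which
contradicts (i). Thus $h=g$.

Suppose instead that $g$ is the next step of $v$. By (ii), $p\in X_J$. Let $h$ be
the next step of $u$. If $h$ does not exist or $h\not\le g$, adding all steps
$\le g$ to $J$ contradicts (i). If $h<g$, adding all steps $\le h$ contradicts
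(ii). Thus $h=g$ again. In both cases $g$ is active and its precondition is $p$.
\end{proof}

\begin{lemma}\label{lem:mult}
Let $J$ be an ideal.
\begin{enumerate}
\item[(a)] Among the regular steps with a given effect, at most one is next, and
at most one is last, at the variable it reads.
\item[(b)] Among the regular steps with a given precondition, at most one is
next, and at most one is last, at the variable it writes.
\end{enumerate}
\end{lemma}

\begin{proof}
Two steps violating a claim share a line, so we may call them $g<h$. If both are
next, let $K$ consist of $J$ and all steps $\le g$. If both are last, let $K$ be
$J$ without the steps $\ge h$. At $K$, one of the two steps is adjacent on the
shared line. The other is still adjacent at the variable named in the claim.

In (a), Lemma~\ref{lem:excl} at $K$ gives $\pre(g)=\pre(h)$. Then $g$ and $h$ are
both next, or both last, at the same variable at $J$, which is impossible. In
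(b), the common precondition is true at $K$, so the other step is active by
Lemma~\ref{lem:excl}. Then $g$ and $h$ are consecutive reads on the shared line,
contrary to regularity.
\end{proof}

\section*{Shortest Plans in Arbitrary Tasks}

Call a step a \emph{cut} if it is irregular or lies within four places of an
irregular step on one of its lines. By Lemma~\ref{lem:irr} there are at most
$68n$ cuts. They split the rest of the plan into at most $68n+1$ \emph{blocks} of
consecutive steps. It suffices to bound the length $L$ of a block.

Fix a block. Let $U$ be the set of variables that it reads or writes, and put
$S=V\setminus U$, $m=|U|$ and $k=|S|$. The values of $S$ are constant during the
block.

\begin{definition}
An ideal is \emph{admissible} if its state has these values on $S$, and every
$v\in U$ has a last and a next step, both regular. One of them is then a read
$r(v)$ of $v$, and the other is a write $w(v)$ of $v$. The variable $v$ is
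\emph{fresh} if $w(v)$ is its last step, and \emph{stale} otherwise.
\end{definition}

Let $\mathcal J$ be the set of admissible ideals. Consider an ideal that consists
of all steps before the block and some steps of the block. Every $v\in U$ has an
adjacent step in the block, so the four steps on either side of its position
exist and are regular. In particular, such an ideal is admissible.

\begin{lemma}\label{lem:det}
An admissible ideal is determined by its state. It is also determined by its set
of fresh variables.
\end{lemma}

\begin{proof}
Let $J,K\in\mathcal J$ have the same state or the same fresh variables. On every
line, the positions of $J\cap K$ and $J\cup K$ are those of $J$ and $K$ in some
order. So these two ideals are admissible and agree in the same respect.

The set $H_{J\cap K}\cup X_{J\cup K}$ is consistent. This is clear if the states
agree. If the fresh variables agree, a variable of $U$ occurs in the first set
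only if it is stale and in the second only if it is fresh, while the values on
$S$ coincide. Lemmas~\ref{lem:cube} and~\ref{lem:HX} give
$N\le|J\cap K|+N-|J\cup K|$, so $J=K$.
\end{proof}

For $J\in\mathcal J$, let $T(J)$ be the set of $v\in U$ for which $w(v)$ is
active, and let $\tau(J)=|T(J)|$.

\begin{lemma}\label{lem:weight}
$L\le(2n+1)\sum_{J\in\mathcal J}2^{-\tau(J)}$.
\end{lemma}

\begin{proof}
Choose a state $\rho$ uniformly at random. Call $J\in\mathcal J$ \emph{stable} if
$s[J]$ agrees with $\rho$ on $T(J)$. The sum is the expected number of stable
ideals.

Start from a prefix $J$ of the plan that ends in the block. While some
$v\in T(J)$ disagrees with $\rho$, add $w(v)$ to $J$ or remove it from $J$, as
appropriate. This changes the value of $v$ only, so each variable is treated at
most once. On the line of a variable of $U$, the position therefore crosses at
most one write. Reads and writes alternate on the four steps to either side of
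the starting position, so the position moves at most three places from it. Hence
the ideal remains admissible.

The process ends in a stable ideal whose size differs from that of the prefix by
at most $n$. So there are at least $L/(2n+1)$ stable ideals for every $\rho$.
\end{proof}

We now examine a fixed $J\in\mathcal J$ and omit it from the notation. For
$v\in U$ let $d(v)=\eff(w(v))$. Lemma~\ref{lem:excl} gives
\begin{equation}\label{eq:key}
\text{if } v\in U\setminus T,\text{ then no true literal achieves } d(v).
\end{equation}
Let $\alpha(v)$ be the variable that $r(v)$ writes, and let $\beta(v)$ be the
variable that $w(v)$ reads. Both are maps from $U$ to $V$.

\begin{definition}
Let $v\in U\setminus T$. A \emph{witness} for $v$ is a variable other than
$\beta(v)$ whose true literal achieves $\overline{d(v)}$. We call $v$
\emph{productive} if it has a witness, and \emph{tied} if it has no witness and
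$\alpha^{-1}(v)\neq\emptyset$. Let $\nu$ be the number of variables of $U$ that
are not tied.
\end{definition}

By (\ref{eq:key}), a witness reveals $d(v)$, and $d(v)$ reveals the value of
$\beta(v)$. Productive variables thus make the state compressible. Tied variables
will make the set of fresh variables compressible. For each $v\in U$ that copies
some variable of $U$, fix one such variable $\pi(v)$, independently of $J$.

\begin{lemma}\label{lem:tied}
\begin{enumerate}
\item[(a)] If $v$ is tied, then $\pi(v)$ is defined and
$\alpha^{-1}(v)=\{\pi(v)\}$. Moreover, $v$ and $\pi(v)$ are both fresh or both
stale.
\item[(b)] Every cycle of $\pi$ contains a variable that is not tied.
\item[(c)] At least $(\nu-4k-3\tau)/2$ variables are productive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\alpha(u)=v$. The precondition of $r(u)$ is true, so its effect is
$\overline{d(v)}$ by (\ref{eq:key}). As $u$ is not a witness, $u=\beta(v)$. By
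(\ref{eq:key}) again, the precondition of $w(v)$ is the false literal of $u$.
Hence $v$ copies $u$. If $v$ copied another variable, the true literal of that
variable would achieve a literal of $v$, necessarily $\overline{d(v)}$. That
would give a witness, so $\pi(v)=u$.

Both $r(u)$ and $w(v)$ lie on the lines of $u$ and $v$. If $u$ is fresh and $v$
is stale, both steps are outside $J$ and each is the first such step on one of
these lines, so they coincide. If $u$ is stale and $v$ is fresh, they coincide as
last steps. Either way $w(v)$ is active, contrary to $v\notin T$.

(b) Suppose a cycle is entirely tied. By (a), its variables are all fresh or all
stale, and $r(\pi(v))$ writes $v$ for each $v$ on it. In the first case $r(v)$ is
the next step of $v$, so $r(v)<r(\pi(v))$ all around the cycle. In the second
case $r(v)>r(\pi(v))$ all around the cycle. Both are impossible.

(c) We count preimages under $\alpha$ with Lemma~\ref{lem:mult}(a), which allows
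at most two steps $r(u)$ per effect. A variable of $S$ has at most four
preimages. A variable $v\in T$ has at most three, because by
Lemma~\ref{lem:excl} only $\pre(w(v))$ can be a true literal achieving $d(v)$. A
productive variable has at most two by (\ref{eq:key}). Each of the $m-\nu$ tied
variables has one, and all remaining variables have none. If $f$ variables are
productive, then $m\le4k+3\tau+2f+(m-\nu)$.
\end{proof}

Let $\eta(\gamma)=-\gamma\log_2\gamma-(1-\gamma)\log_2(1-\gamma)$.

\begin{lemma}\label{lem:fewuntied}
For $0<\gamma<1/2$, at most $2^{\eta(\gamma)m}$ admissible ideals have
$\nu\le\gamma m$.
\end{lemma}

\begin{proof}
For $Z\subseteq U$, let $c(Z)$ be the total number of
\begin{itemize}
\item variables $v\in U$ for which $\pi(v)$ is undefined,
\item variables $v$ for which exactly one of $v$ and $\pi(v)$ is in $Z$, and
\item cycles of $\pi$ that are contained in $Z$ or disjoint from $Z$.
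\end{itemize}
If $Z$ is the set of fresh variables of $J$, then $c(Z)\le\nu(J)$ by
Lemma~\ref{lem:tied}(a,b).

Let $\lambda=\gamma/(1-\gamma)<1$. The sum $\sum_Z\lambda^{c(Z)}$ factorizes
along $\pi$. A variable with undefined $\pi$ contributes $2\lambda\le1+\lambda$.
Every other variable outside the cycles contributes $1+\lambda$. Around a cycle
of length $j$, membership in $Z$ changes an even number of times, so the cycle
contributes
\[
(1+\lambda)^j+(1-\lambda)^j-2+2\lambda\le(1+\lambda)^j .
\]
The sum is therefore at most $(1+\lambda)^m$. Hence at most
$(1+\lambda)^m\lambda^{-\gamma m}=2^{\eta(\gamma)m}$ sets have $c(Z)\le\gamma m$,
and Lemma~\ref{lem:det} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:code}
Let $F(J)=\frac3{32}\bigl(\nu(J)-8k-3\tau(J)\bigr)$. Then
\[
\sum_{J\in\mathcal J}2^{-\tau(J)+F(J)}\le2^m .
\]
\end{lemma}

\begin{proof}
We generate a random state. Choose a subset $R\subseteq U$ and an order of $U$,
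uniformly and independently. Give $S$ its values from the block, and then assign
the variables of $U$ in the chosen order. When its turn comes, a variable $x$ is
\emph{forced} if there are actions $p\to l$ and $q\to\bar l$ such that $l$ is a
literal of a variable in $R$, the literal $p$ has already been made true, and $q$
is a literal of $x$. In that case make $q$ false, using a fixed rule if there are
several choices. Otherwise assign $x$ by a fair coin.

Fix $J\in\mathcal J$ and condition on $R\cap T=\emptyset$, an event of
probability $2^{-\tau}$. Suppose that the values assigned so far agree with
$s[J]$ and that $x$ is forced through $v\in R$. By (\ref{eq:key}), $l\ne d(v)$.
So $q$ achieves $d(v)$ and is false in $s[J]$, and the forced value is correct.
Let $Y$ be the number of forced variables when all assignments follow $s[J]$.
Given $R$ and the order, the output is $s[J]$ with probability $2^{Y-m}$.

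Let $v$ be productive, and fix a witness $y$ for it. If $x=\beta(v)$ lies in $U$,
then $x$ is forced whenever $v\in R$ and $y$ is assigned before $x$. Every
variable has at most two productive preimages under $\beta$. Indeed, their steps
$w(v)$ all have its false literal as precondition by (\ref{eq:key}), and
Lemma~\ref{lem:mult}(b) applies.

A variable $x\in U$ with one productive preimage is forced with conditional
probability at least $1/4$. If it has two, then at least one of them is in $R$
with probability $3/4$, and the witness of that one precedes $x$ with probability
at least $1/2$. In both cases the probability is at least $3/16$ per preimage. At
most $2k$ productive variables are mapped into $S$. By Lemma~\ref{lem:tied}(c),
the conditional expectation of $Y$ is at least
\[
\frac3{16}\Bigl(\frac{\nu-4k-3\tau}{2}-2k\Bigr)=F(J).
\]
By Jensen's inequality, the output is $s[J]$ with probability at least
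$2^{-\tau(J)+F(J)-m}$. These events are disjoint by Lemma~\ref{lem:det}.
\end{proof}

\begin{theorem}\label{thm:main}
Every solvable \STR{} instance on $n$ variables has a plan of length $O(1.96^n)$.
\end{theorem}

\begin{proof}
Let $\gamma=0.399$ and $\varepsilon=3\gamma/41$, so that
$\frac3{32}(\gamma-3\varepsilon)=\varepsilon$. We split the sum in
Lemma~\ref{lem:weight} into three parts.

The ideals with $\nu\le\gamma m$ contribute at most $2^{\eta(\gamma)n}$ by
Lemma~\ref{lem:fewuntied}. The ideals with $\tau\ge\varepsilon n$ contribute at
most $2^{(1-\varepsilon)n}$, since $|\mathcal J|\le2^n$ by Lemma~\ref{lem:det}.
Every other ideal satisfies
\[
k+F(J)\ \ge\ k+\tfrac3{32}\bigl(\gamma(n-k)-8k-3\varepsilon n\bigr)
\ \ge\ \tfrac3{32}(\gamma-3\varepsilon)n\ =\ \varepsilon n,
\]
because $\frac3{32}(8+\gamma)<1$. By Lemma~\ref{lem:code}, these ideals
contribute at most $2^{m+k-\varepsilon n}=2^{(1-\varepsilon)n}$.

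Adding up the cuts and the blocks gives
\[
N\le68n+(68n+1)(2n+1)\bigl(2^{\eta(\gamma)n}+2\cdot2^{(1-\varepsilon)n}\bigr).
\]
Finally, $2^{\eta(\gamma)}<1.9594$ and $2^{1-\varepsilon}<1.95995$.
\end{proof}

\section*{Restricted Literal Graphs}

The \emph{literal graph} has the literals as vertices and the actions as arcs. We
give three conditions on it under which the small solution hypothesis holds. The
first covers instances at the opposite extreme from those in which all variables
are good.

\begin{theorem}\label{thm:few}
A solvable \STR{} instance with $n$ variables, of which $\kappa$ are good, has a
plan of length
\[
O\Bigl(n^3\sum_{j=0}^{2\kappa+1}\binom nj^2\Bigr).
\]
This is $O(n^{4\kappa+5})$ for fixed $\kappa$, and $2^{o(n)}$ for $\kappa=o(n)$.
\end{theorem}

\begin{proof}
Fix a block of length $L$, and let $Q$ be the prefix of the plan that ends with
it. For a step $e$ of the block, let $J_e$ be $Q$ without the steps $\ge e$. This
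ideal is admissible, and $e$ is the only minimal step of $Q\setminus J_e$. Some
variable is written at least $L/n$ times in the block. As $e$ runs through these
writes, the ideals $J_e$ strictly increase.

Call a variable of $U$ \emph{finished} at $J_e$ if its next step is outside $Q$.
Its position is then the same as at $Q$. The set of finished variables only
grows, so it takes at most $n+1$ values. Given this set, Lemma~\ref{lem:det}
shows that $J_e$ is determined by the set $Z$ of unfinished fresh variables.

Call $u\in Z$ a \emph{head} if $r(u)=e$ or $\alpha(u)$ is good. Since $r(u)$ is
the next step of $u$, Lemma~\ref{lem:mult}(a) allows at most $2\kappa+1$ heads.

Let $u\in Z$ not be a head, and let $v=\alpha(u)$. Then $v$ is an unfinished
variable of $U$. Both its literals are achieved, because the regular step $r(v)$
lies between two writes of $v$. As $v$ is not good, every action that writes $v$
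reads $u$. In particular, $v$ determines $u$. If $v$ were stale, its next step
would read $u$ and hence coincide with $r(u)$. Then $r(u)$ would be minimal in
$Q\setminus J_e$, although $r(u)\ne e$. So $v\in Z$, and $r(v)<r(u)$.

Consequently, $\alpha$ partitions $Z$ into $j\le2\kappa+1$ paths that end in
heads, and each path is determined by its head and its number of variables. There
are at most $\binom nj$ choices for the heads. The sizes of the paths are positive
integers with sum at most $n$, so there are $\binom nj$ choices for them. Hence
$L\le n(n+1)\sum_j\binom nj^2$, and there are $O(n)$ blocks.
\end{proof}

The next condition allows all variables to be good. The family $\mathcal P_n$
satisfies both conditions, with $\kappa=\mu=1$.

\begin{theorem}\label{thm:surplus}
Let $\mu=|A|-|\{\eff(a):a\in A\}|$. A solvable \STR{} instance on $n$ variables
has a plan of length $O\bigl(n^6(2n+1)^{8\mu+2}\bigr)$.
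\end{theorem}

\begin{proof}
Call an action \emph{cyclic} if it lies on a cycle of the literal graph. Link
each regular step to its successor on the line of the variable it writes. That
successor reads its effect. The links partition the steps into at most $4n$ walks
in the literal graph, each ending in an irregular step. Each walk has fewer than
$2n$ non-cyclic actions. Removing these steps from the blocks leaves $O(n^2)$
intervals that use only cyclic actions. Fix one, and let $Q$ be the prefix of the
plan that ends with it.

The cyclic actions have as many distinct preconditions as distinct effects. So at
most $2\mu$ of them share their effect with another cyclic action, and at most
$2\mu$ share their precondition. Call these actions \emph{special}, together with
an action $a_0$ that is most frequent in the interval. The other cyclic actions
are \emph{ordinary}.

Let $e$ run through the uses of $a_0$ in the interval, and let $J_e$ be $Q$
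without the steps $\ge e$. An ordinary action is \emph{live} if it is used in
$Q\setminus J_e$. The ideals $J_e$ strictly increase, so they fall into at most
$|A|+1$ groups with a constant set of live actions. We show that a group has at
most $(2n+1)^{8\mu+2}$ members. As $|A|\le4n^2$, this proves the theorem.

Within the interval, the line of a variable $v$ passes cyclically through four
\emph{ports}: write $v$, read $v$, write $\bar v$, read $\bar v$. Each action has
two ports. Let $c_J(x)$ count the steps of the interval that lie in $J$ and use
port $x$. The counts of the ports of one variable differ by at most one. The two
ports of an ordinary action have equal counts.

Fix a group. Join two variables if a live action involves both. Within a
connected component, any two counts differ by at most $n$. Call a port
\emph{inner} if it belongs to a live action, \emph{special} if it belongs to a
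special action, and \emph{idle} otherwise. Idle ports have constant counts in the
group. In each component that has a special port, choose a reference port: an
idle one if possible, and a special one otherwise. The \emph{signature} of an
ideal lists, for each special port, its count minus that of its reference port.
There are at most $(2n+1)^{8\mu+2}$ signatures.

Suppose that $J\subsetneq J'$ in the group have the same signature, and let
$\delta=c_{J'}-c_J$. Within a component, all ports that are not inner have the
same value of $\delta$. We claim that the inner ports have this value too.

Let $x$ be an inner port and $K\in\{J,J'\}$. Let $g$ be the first use of the
action of $x$ in $Q\setminus K$. This action is not $a_0$, so $g$ is not minimal
in $Q\setminus K$. Hence its predecessor $h$ on one of its lines lies in
$Q\setminus K$. Let $x'$ and $y$ be the ports of $g$ and $h$ on that line, so
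that $\delta(x')=\delta(x)$. The difference $c(y)-c(x')$ has only two possible
values, and takes the larger one exactly when $x'$ is the upcoming port of the
line. At $K$ it takes the smaller one, by the choice of $g$ and $h$. Therefore
$\delta(y)\ge\delta(x)$ if $K=J$, and $\delta(y)\le\delta(x)$ if $K=J'$.

If $y$ is inner, repeat the argument from $y$ with the same $K$. The step $g$
becomes strictly earlier each time, so we eventually reach a port of the
component that is not inner. The two choices of $K$ give the two inequalities of
the claim.

Thus, between $J$ and $J'$, every variable uses its four ports equally often.
Hence $s[J]=s[J']$, contrary to Lemma~\ref{lem:det}.
\end{proof}

The last condition makes every edge of the state graph bidirectional.

\begin{theorem}\label{thm:rev}
Suppose that $A$ contains $p\to\bar l$ whenever it contains $p\to l$. Then a
solvable \STR{} instance on $n$ variables has a plan of length $O(n)$.
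\end{theorem}

\begin{proof}
Join two steps if they are consecutive on a line. This graph has maximum degree
at most four. By Lemma~\ref{lem:irr}, it suffices to show that every step is
within distance five of an irregular step. Write $g_v^-$ and $g_v^+$ for the
predecessor and the successor of $g$ on the line of $v$.

Let $g$ be a step $p\to l$ that reads $u$ and writes $v$, and suppose that all
steps within distance two of it are regular. We claim that
\begin{equation}\label{eq:rev}
g_u^+\le g_v^+\qquad\text{and}\qquad g_v^-\le g_u^- .
\end{equation}
If the first inequality fails, take the ideal of all steps $\le g_v^+$. There $p$
is true, and the next step of $v$ is a regular write with effect $\bar l$. By
Lemma~\ref{lem:excl}, that step reads $u$ and is next at $u$. But the next step
of $u$ is the write $g_u^+$. If the second inequality fails, take the ideal of
all steps $\not\ge g_v^-$. There $p$ is true, and the last step of $v$ is a
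regular write with effect $\bar l$. So that step reads $u$ and is last at $u$.
But the last step of $u$ is the write $g_u^-$. This proves (\ref{eq:rev}).

Now suppose that all steps within distance five of $g$ are regular. The step
$h=g_u^+$ writes $u$ and reads some variable $x$. Applying (\ref{eq:rev}) to $h$
gives $g\le h_x^-$. If this were strict, then $g_u^+$ or $g_v^+$ would be at most
$h_x^-<h$, whereas both are at least $h$. So $g=h_x^-$ and $x=v$, and $h$ directly
follows $g$ on both lines. Repeating the argument twice gives four steps that are
consecutive on both lines and write each of $u$ and $v$ twice. They can be
deleted, a contradiction.
\end{proof}

\section*{Conclusion}

Shortest \STR{} plans have length $O(1.96^n)$, with no assumption on the
instance. They have polynomial length when $\kappa$ or $\mu$ is bounded, and
linear length when every action has an inverse with the same precondition. Plan
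existence is therefore in NP for these three classes.

We have not optimized the constant $1.96$. Theorem~\ref{thm:main} does not exclude
exponential growth with a smaller base, so the small solution hypothesis and the
NP-completeness of \STR{} remain open. Lemma~\ref{lem:excl} holds for every
instance and every compatible ordering of a shortest plan, and any counterexample
to the hypothesis must respect it.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item B\"ackstr\"om, C. 1998. Computational Aspects of Reordering Plans.
\emph{J. Artif. Intell. Res.}, 9: 99--137.
\item B\"ackstr\"om, C.; and Nebel, B. 1995. Complexity Results for SAS$^+$
Planning. \emph{Computational Intelligence}, 11(4): 625--655.
\item Brafman, R.~I.; and Domshlak, C. 2003. Structure and Complexity in Planning
with Unary Operators. \emph{J. Artif. Intell. Res.}, 18: 315--349.
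\item Bylander, T. 1994. The Computational Complexity of Propositional STRIPS
Planning. \emph{Artif. Intell.}, 69(1--2): 165--204.
\item Commoner, F.; Holt, A.~W.; Even, S.; and Pnueli, A. 1971. Marked Directed
Graphs. \emph{J. Comput. Syst. Sci.}, 5(5): 511--523.
\item Edelkamp, S.; Fink, J.; Gregor, P.; Jonsson, A.; and Nebel, B. 2026.
Intermediate Results on the Complexity of \STR. arXiv:2602.08708.
\item Edelkamp, S.; and Jonsson, A. 2024. On the Complexity of \STR. In
\emph{Planning/Scheduling/Configuration Workshop (PuK) at the German Conference
on Artificial Intelligence}.
\item Fikes, R.; and Nilsson, N.~J. 1971. STRIPS: A New Approach to the
Application of Theorem Proving to Problem Solving. \emph{Artif. Intell.},
2(3/4): 189--208.
\item Jonsson, A.; Jonsson, P.; and L\"o\"ow, T. 2014. Limitations of Acyclic
Causal Graphs for Planning. \emph{Artif. Intell.}, 210: 36--55.
\item Katz, M.; and Domshlak, C. 2008. New Islands of Tractability of
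Cost-Optimal Planning. \emph{J. Artif. Intell. Res.}, 32: 203--288.
\item Paturi, R.; Pudl\'ak, P.; and Zane, F. 1999. Satisfiability Coding Lemma.
\emph{Chicago J. Theor. Comput. Sci.}, Article 11.
\item Suda, M. 2013. Duality in STRIPS Planning. arXiv:1304.0897.
\end{list}

\end{document}
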